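# Irrelevant Predictors and the Efficiency Limit of Shrinkage Inverse Regression

Claude

*Autonomous unpublished manuscript*

**Summary.** The shrinkage inverse regression estimator of Bondell and Li (2009) selects variables consistently, but its asymptotic variance need not match that of an oracle given only the relevant predictors. We determine how far apart the two can be, for first-moment inverse regression in fixed dimension, under linearity and coverage at the true central subspace. We prove a lower bound on the variance that holds for every weight matrix and every set of irrelevant predictors preserving these conditions. It is sharp for the shrinkage estimator when there is one index, and for a refitted version with any number of indices. The bound can lie far below the oracle variance. Consider the normal linear model with two relevant predictors and squared multiple correlation $\rho^2$. If $\rho^2\le 1/4$, irrelevant predictors can improve on oracle least squares by a factor of at most $\frac{9}{16}\sqrt{6\pi}\approx2.44$, and this constant is best possible. If $\rho^2>1/4$, two irrelevant predictors and three suitably placed slices give an arbitrarily large factor. With one irrelevant predictor the threshold is $1/3$. The favourable predictors are built from the true index, so these results describe the limits of the estimator and do not give a way of generating features.

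*Keywords:* Efficiency bound; Inverse regression estimation; Irrelevant predictors; Nonnegative garrote; Oracle property; Sufficient dimension reduction

## 1. Introduction

In a regression of a scalar $Y$ on $X\in\mathbb R^p$, sufficient dimension reduction looks for a few linear combinations that can stand in for $X$. Its target is the *central subspace*, the smallest subspace with a basis $\eta\in\mathbb R^{p\times d}$ such that $Y\perp\!\!\!\perp X\mid\eta^{\mathsf T}X$ (Cook, 1998). A predictor is relevant when its row of $\eta$ is nonzero (Cook, 2004). An estimate of $\eta$ with exact zero rows therefore selects variables without a model for $Y\mid X$.

Bondell and Li (2009) obtained such an estimate by multiplying each row of an inverse regression estimator (IRE; Cook and Ni, 2005, 2006) by a garrote factor. They proved selection consistency and root-$n$ asymptotic normality. They also remarked that the limiting variance generally differs from the one available when the relevant set is known, because inverting a covariance matrix does not commute with taking a block of it. They did not determine the sign or the size of the difference.

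Two lines of work bear on this remark. The first takes the oracle as the goal. Wang and Leng (2007) reached it for a related quadratic criterion under an assumption linking the covariance matrices of the full model and its submodels. Chen, Zou and Cook (2010) reached it in dimension reduction with a different penalty. Ma and Zhu (2013) found the semiparametric efficiency bound when the law of $X$ is unrestricted, and Ma, Jiang and Henmi (2020) improved on that efficient estimator by making explicit use of the linearity condition.

The second line is econometric. Cragg (1983) gained efficiency under heteroscedasticity by adding instruments, and Chamberlain (1987) identified the best instruments for a conditional moment restriction. Closest to our question, Jun and Pinkse (2009) showed that irrelevant regressors can make ordinary least squares as efficient as generalized least squares. That gain stops at the classical efficiency bound, and it disappears under homoscedasticity.

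In this article we show that shrinkage inverse regression can go further, and we find exactly how far. With one index and the efficient weight, the discrepancy noticed by Bondell and Li never hurts. It can take their estimator below the oracle's Cramér–Rao bound in a homoscedastic normal linear model. The largest possible gain there is explicit, and it jumps from about $2.44$ to infinity as $\rho^2$ passes $1/4$. With several indices the estimator can also be arbitrarily worse than the oracle, and a refit removes this loss. To our knowledge the sharp bound and the thresholds are new.

Section 2 fixes the estimator and the assumptions. Section 3 gives the comparison with the oracle and the general lower bound. Section 4 treats the normal linear model, and Section 5 is a discussion. The main proofs are in the Appendix.

## 2. Shrinkage Estimation and the Oracle

### 2.1. Shrinkage inverse regression estimator

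Let $T=T(Y)\in\mathbb R^h$ be a fixed transformation of the response. Put $\Sigma=\mathrm{Var}(X)$ and $\theta=\Sigma^{-1}\mathrm{Cov}(X,T)$. Let $\hat\theta$ be the least squares slope of $T$ on $X$ from $n$ independent observations, and let $\Gamma$ be the asymptotic variance of $\sqrt n\,\mathrm{vec}(\hat\theta)$.

A *slicing* is a partition of the line into $N$ nonrandom intervals of positive length, with indicators $J_1,\dots,J_N$ from left to right. Sliced inverse regression and the optimal IRE correspond to $T=(J_1,\dots,J_{N-1})^{\mathsf T}$. The covariance inverse regression estimator (CIRE) corresponds to $T=Y(J_1,\dots,J_N)^{\mathsf T}$.

Write $\|M\|_{V}^2=\mathrm{vec}(M)^{\mathsf T}V\mathrm{vec}(M)$. The IRE $\hat\vartheta$ minimizes $\|\hat\theta-\vartheta\|_{V_n}$ over matrices of rank at most $d$. The shrinkage estimator is $\tilde\theta=\mathrm{diag}(\hat\alpha)\hat\vartheta$, where $\hat\alpha$ minimizes

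$$
n\|\hat\theta-\mathrm{diag}(\alpha)\hat\vartheta\|_{V_n}^2+\lambda_n\sum_{j=1}^p|\alpha_j|. \tag{1}
$$

Throughout, $p,h,d$ are fixed, $d$ is known, $V_n\to V>0$ in probability, $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$. We call $V=\Gamma^{-1}$ the *efficient weight*. Let $\mathcal A$ and $\mathcal A_n$ index the nonzero rows of $\eta$ and $\tilde\theta$. We suppose that $k=|\mathcal A|-d\ge1$, since otherwise $\mathcal A$ determines the subspace.

### 2.2. Irrelevant predictors and the oracle

Center $X$ and normalize $\eta$ so that $U=\eta^{\mathsf T}X$ has identity covariance. Define

$$
\gamma=\mathrm{Cov}(U,T),\qquad \delta=T-\mathrm ET-\gamma^{\mathsf T}U,\qquad K(u)=\mathrm E(\delta\delta^{\mathsf T}\mid U=u).
$$

We use the following conditions.

- **(C1)** $\Sigma>0$, and $X$ and $T$ have finite fourth moments.
- **(C2)** $Y\perp\!\!\!\perp X\mid U$, and $\mathrm E(X\mid U)$ is linear in $U$.
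- **(C3)** $\gamma$ has rank $d$, and $K(U)$ is almost surely nonsingular.

Apart from moments and nondegeneracy, these are the usual linearity and coverage conditions. They give $\theta=\eta\gamma$ and $\Gamma>0$.

Fix the law of $(X_{\mathcal A},Y)$. An *extension* is a vector $X=(X_{\mathcal A},X_{\mathcal A^c})$ satisfying (C1)–(C3) with the same $U$. All extensions constructed below add independent normal noise to functions of $X_{\mathcal A}$. If $X_{\mathcal A}$ has an everywhere positive density, so do these extensions. Their central subspace then exists (Cook, 1998) and is still $\mathrm{Span}(\eta)$.

Complete $\eta$ to a matrix $(\eta,\zeta,\omega)$ such that $U$, $Z=\zeta^{\mathsf T}X\in\mathbb R^k$ and $W=\omega^{\mathsf T}X$ jointly have identity covariance, and $\zeta$ vanishes outside the rows $\mathcal A$. Every nearby $d$-dimensional subspace supported on $\mathcal A$ has the form

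$$
\mathrm{Span}(\eta+\zeta B),\qquad B\in\mathbb R^{k\times d}. \tag{2}
$$

The *variance* of an estimator means the asymptotic variance of $\sqrt n\,\mathrm{vec}(B)$ for its estimated subspace. We write $\Lambda$ for the variance of the shrinkage estimator. We use the same $U$ and $Z$ for all extensions, so that variances can be compared across them.

The *oracle* is the IRE computed from $(X_{\mathcal A},Y)$ with the same $T$ and its own efficient weight. The *refitted estimator* minimizes $\|\hat\theta-\vartheta\|_{V_n}$ over matrices of rank at most $d$ that vanish outside the rows $\mathcal A_n$. Unlike the oracle, it keeps all $p$ rows of $\hat\theta$ in the criterion.

## 3. Limits on the Asymptotic Variance

### 3.1. Comparison with the oracle

Define a positive definite $kd\times kd$ matrix $\mathcal I$ by

$$
\mathrm{vec}(B)^{\mathsf T}\mathcal I\,\mathrm{vec}(B)=\sup_\xi\ \mathrm E\{2Z^{\mathsf T}B\gamma\xi-\xi^{\mathsf T}K(U)\xi\}, \tag{3}
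$$

where $\xi\in\mathbb R^h$ ranges over linear functions of $(Z,W)$. Define $\mathcal I_0$ in the same way using linear functions of $Z$ alone.

**Theorem 1** *Under (C1)–(C3), $\Pr(\mathcal A_n=\mathcal A)\to1$, the shrinkage estimator is asymptotically normal with mean zero, and the following hold.*

*(a) For every $V$, $\Lambda\ge\mathcal I^{-1}$. With the efficient weight, equality holds when $d=1$, and the refitted estimator has variance $\mathcal I^{-1}$ for every $d$.*

*(b) The oracle has variance $\mathcal I_0^{-1}\ge\mathcal I^{-1}$. Equality holds if $\mathrm E(X_{\mathcal A^c}\mid X_{\mathcal A})$ is linear.*

*(c) Let $d\ge2$, and let the only irrelevant predictor be $tZ_1+W$, where $W$ is standard normal and independent of $(X_{\mathcal A},Y)$. With the efficient weight, $\Lambda=\mathcal I_0^{-1}+t^2\Xi$, where $\Xi\ge0$ is nonzero and does not depend on $t$.*

Selection consistency and normality are due to Bondell and Li (2009). We rederive them because we need the limit explicitly. The inequality in (b) is the familiar fact that additional valid moment conditions cannot hurt an efficiently weighted estimator.

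The theorem separates two effects. The full efficient weight matrix uses the rows of irrelevant predictors as control variates, which is beneficial. The loss in (c) arises because a single factor per row cannot correct a $d$-dimensional error.

### 3.2. A sharp lower bound

For $\mu>0$ put

$$
\mathcal I_\mu=\mathrm E\left[\gamma\{K(U)+\mu I_h\}^{-1}\gamma^{\mathsf T}\otimes ZZ^{\mathsf T}\right],\qquad \Lambda_*=\lim_{\mu\downarrow0}\mathcal I_\mu^{-1}. \tag{4}
$$

The limit exists by monotonicity. It depends only on $T$ and the law of $(X_{\mathcal A},Y)$, and it may be zero.

**Theorem 2** *Fix $T$ and a law of $(X_{\mathcal A},Y)$ satisfying (C1)–(C3).*

*(a) For every extension and every $V$, $\Lambda\ge\mathcal I^{-1}\ge\Lambda_*$.*

*(b) There is a sequence of extensions, each with $khd$ irrelevant predictors, along which $\mathcal I^{-1}\to\Lambda_*$.*

*Hence $\Lambda_*$ is the exact infimum of the variance of the shrinkage estimator when $d=1$, and of the efficiently weighted refitted estimator for every $d$.*

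Formula (4) has the form of Chamberlain's (1987) bound, and the construction in (b) follows the optimal instrument idea behind Cragg (1983) and Jun and Pinkse (2009). Here, however, the restriction $\mathrm E(\delta\mid X)=0$ is generally false. The matrix $K(u)$ is an uncentered second moment, while $\gamma$ is an average over the whole population. A transformation can be strongly correlated with $U$ overall and yet have an almost vanishing residual at a particular $u$. The next section shows the consequences.

## 4. The Normal Linear Model

Let $U=(X_1+X_2)/\sqrt2$ and $Z=(X_1-X_2)/\sqrt2$, and suppose that

$$
Y=\rho U+\sigma\varepsilon,\qquad 0<\rho<1,\qquad \sigma^2=1-\rho^2, \tag{5}
$$

where $X_1,X_2,\varepsilon$ are independent standard normal. Least squares on $(X_1,X_2)$ has variance $\sigma^2/\rho^2$. This is the Cramér–Rao bound for an oracle that knows both $\mathcal A$ and the form of the model. We call $(\sigma^2/\rho^2)/\Lambda$ the *gain*.

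### 4.1. An explicit example

Add the single irrelevant predictor $X_3=(X_1^2-X_2^2)/2+\tau\varepsilon'=UZ+\tau\varepsilon'$, where $\varepsilon'$ is independent standard normal. Apply efficiently weighted shrinkage CIRE with two slices cut at zero.

Up to a linear change, $T=(Y,|Y|)^{\mathsf T}$. The residuals are $\delta_1=\sigma\varepsilon$ and $\delta_2=|Y|-a$, where $a^2=2/\pi$. Direct calculation gives

$$
\mathrm E(Z\delta_1\cdot X_3\delta_2)=\sigma^2\rho a,\qquad \mathrm E(X_3^2\delta_2^2)=(1-a^2)(1+2\rho^2+\tau^2).
$$

By symmetry, $Z\delta_2$ and $X_3\delta_1$ are uncorrelated with $Z\delta_1$ and $X_3\delta_2$. Theorem 1(a) therefore yields

$$
\Lambda=\frac{\sigma^2}{\rho^2}\left\{1-\frac{2\rho^2\sigma^2}{(\pi-2)(1+2\rho^2+\tau^2)}\right\}. \tag{6}
$$

The estimator discards $X_3$ with probability tending to one, and it still beats the oracle for every $\rho$. At $\rho^2=1/3$ and small $\tau$, the variance is about 23% lower.

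### 4.2. The largest possible gain

Let $G_r(T)$ be the supremum of the gain over all weights and all extensions with at most $r$ irrelevant predictors. Put $G_\infty(T)=\sup_rG_r(T)$. Let $G_r$ and $G_\infty$ be the corresponding suprema over all $T$ satisfying (C1) and (C3). Write $\kappa=1-2\rho^2$.

**Theorem 3** *In model (5), the following hold.*

*(a) If $\rho^2\le1/4$, then, with $x=\rho^2U^2/\kappa$,*

$$
G_\infty=\frac{\sigma^6}{\kappa^{3/2}}\,\mathrm E\left\{\frac{e^x}{1-(1+\rho^2)x+x^2}\right\}\le\frac9{16}\sqrt{6\pi}, \tag{7}
$$

*with equality at $\rho^2=1/4$. If $\rho^2>1/4$, then $G_2=\infty$.*

*(b) $G_1<\infty$ if $\rho^2<1/3$, and $G_1=\infty$ if $\rho^2>1/3$.*

*(c) Let $T$ consist of the indicators of a fixed slicing with at least three slices. Then $G_\infty(T)<\infty$ if $\rho^2<1/2$, and $G_2(T)=\infty$ if $\rho^2>1/2$. Also $G_1(T)<\infty$ if $\rho^2<2/3$, and $G_1(T)=\infty$ if $\rho^2>2/3$.*

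*(d) Let $T_N$ consist of the indicators of $N$ equiprobable slices, and let $1/4<\rho^2<1/2$. As $N\to\infty$, both $G_2(T_N)$ and $G_\infty(T_N)$ are*

$$
N^{(4\rho^2-1)/(1-2\rho^2)+o(1)}.
$$

*The infinite suprema in (a) and (b) are approached with three slices, by either the optimal IRE or CIRE.*

Table 1 collects the thresholds. The transition in (a) is discontinuous. A second irrelevant predictor lowers each threshold, and further ones do not.

*Table 1: The value of $\rho^2$ below which the gain in model (5) is bounded and above which it is unbounded.*

| | One irrelevant predictor | Two or more |
|---|---|---|
| Any transformation $T$ | 1/3 | 1/4 |
| Indicators of a fixed slicing, $N\ge3$ | 2/3 | 1/2 |

### 4.3. Other error distributions

Normal errors are the borderline case in the exponential power family.

**Proposition 1** *Keep $(U,Z)$ standard normal, and let $Y=\rho U+\varepsilon$, where $\rho>0$ and the independent error has density proportional to $\exp(-|\varepsilon|^b)$. If $0<b<2$, then $\Lambda$ is bounded away from zero over all transformations, weights and extensions. If $b>2$, its infimum is zero, even with one irrelevant predictor and the indicators of any fixed slicing with at least three slices.*

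## 5. Discussion

Under linearity and coverage at the true subspace, the oracle variance is not a lower bound for shrinkage inverse regression. It is a lower bound when the irrelevant predictors have a linear regression on all of $X_{\mathcal A}$, as in elliptical designs. In either case the efficiently weighted refit is asymptotically at least as good as both the oracle and the shrinkage estimator.

There is no conflict with the Cramér–Rao inequality or with the bound of Ma and Zhu (2013) for an unrestricted law of $X$. The linearity condition ties the law of $X$ to $\eta$, and our extensions carry information about $\eta$ through that tie.

The gain has a price. In (5), hold the law of $X$ fixed and move the index to $U+bZ/\sqrt n$, so that linearity need no longer hold. The score for $b$ is $\rho Z\varepsilon/\sigma$. By Le Cam's third lemma and the Cauchy–Schwarz inequality, an estimator with gain $g$ follows at most the fraction $g^{-1/2}$ of this shift in the limit. A large gain thus means heavy reliance on exact linearity.

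All our limits let $n\to\infty$ before the extension or the slicing varies. The unbounded gains use rare events and may require very large samples. We have not settled the boundary values $\rho^2=1/3,1/2,2/3$ in Theorem 3(b) and (c). For $d\ge2$ we do not claim that the estimator without refitting approaches $\Lambda_*$. Methods based on inverse second moments are not covered.

## Appendix: Justifications

### Outline of the proofs

Lemma 1 expresses the shrinkage estimator through three projections and leads to Theorems 1 and 2. Lemma 2 turns (4) into a minimum norm problem at each value of the index. Lemma 3 constructs the favourable predictors, and Lemma 4 limits what a single predictor can do.

In Lemmas 2–4, $d=k=1$ and $(U,Z)$ is standard normal. Then (3) is equivalent to

$$
\mathcal I^{-1}=\min\{\mathrm E(\xi^{\mathsf T}\delta)^2:\ \xi\text{ linear in }(Z,W),\ \mathrm E(Z\gamma\xi)=1\}. \tag{8}
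$$

We write $f(y)$ and $f(y\mid u)$ for the marginal and conditional densities of $Y$. Constants $C$ may change from line to line.

### Four lemmas

Define three spaces of $p\times h$ matrices,

$$
\mathcal T=\{\eta\Delta+M\gamma\},\qquad\mathcal T_{\mathcal A}=\{\eta\Delta+\zeta B\gamma\},\qquad\mathcal D=\{\mathrm{diag}(a)\theta\},
$$

where $\Delta,M,B,a$ are arbitrary. Then $\mathcal D\subset\mathcal T_{\mathcal A}\subset\mathcal T$. Let $P$, $P_{\mathcal A}$ and $Q$ be the $V$-orthogonal projections onto $\mathcal T$, $\mathcal T_{\mathcal A}$ and $\mathcal D$. Let $R$ set the rows outside $\mathcal A$ to zero.

**Lemma 1** *Assume (C1)–(C3) and put $e=\hat\theta-\theta$. Then $\Pr(\mathcal A_n=\mathcal A)\to1$ and*

$$
\tilde\theta-\theta=Le+o_p(n^{-1/2}),\qquad L=RP+Q(I-RP). \tag{9}
$$

*The error of the refitted estimator is $P_{\mathcal A}e+o_p(n^{-1/2})$.*

*Proof of Lemma 1:* Near $\theta$, the matrices of rank $d$ form a smooth manifold with tangent space $\mathcal T$. Since $\hat\vartheta$ is no farther from $\hat\theta$ than $\theta$ is, it is root-$n$ consistent. Its first-order condition then gives $\hat\vartheta-\theta=Pe+o_p(n^{-1/2})$.

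Let $D_n=\sqrt n\|\hat\theta-\tilde\theta\|_{V_n}$. Comparing (1) at $\hat\alpha$ and at the indicator of $\mathcal A$ gives

$$
D_n^2\le O_p(1)+\lambda_n\sum_{j\in\mathcal A}|\hat\alpha_j-1|.
$$

The rows of $\hat\vartheta$ in $\mathcal A$ have nonzero limits, so the sum is at most $O_p(n^{-1/2})(D_n+1)$. Hence $D_n=O_p(1)$, and $\hat\alpha_j-1=O_p(n^{-1/2})$ on $\mathcal A$.

For $j\notin\mathcal A$, row $j$ of $\hat\vartheta$ is $O_p(n^{-1/2})$. The derivative in $\alpha_j$ of the quadratic term of (1) is then $O_p(1)$ at $\hat\alpha$. As $\lambda_n\to\infty$, we have $\hat\alpha_j=0$ with probability tending to one. This proves selection consistency.

Consequently $\tilde\theta-\theta=RPe+D+o_p(n^{-1/2})$ for some $D\in\mathcal D$. The first-order conditions on $\mathcal A$, together with $\lambda_n=o(\sqrt n)$, give $Q(\hat\theta-\tilde\theta)=o_p(n^{-1/2})$. So $D=Q(e-RPe)+o_p(n^{-1/2})$, which is (9).

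On the event $\mathcal A_n=\mathcal A$, the refitted estimator minimizes over a set that is locally a manifold with tangent space $\mathcal T_{\mathcal A}$. The argument used for $\hat\vartheta$ applies to it. ∎

**Lemma 2** *Put $v_T(u)=\{\gamma K(u)^{-1}\gamma^{\mathsf T}\}^{-1}$. Then $\Lambda_*^{-1}=\mathrm E\{1/v_T(U)\}$ and*

$$
v_T(u)=\min\{\mathrm E(F^2\mid U=u):\ F\in\mathrm{span}(1,T),\ \mathrm EF=-u,\ \mathrm E(UF)=1\}. \tag{10}
$$

*For the indicators of a slicing,*

$$
\frac1{v_T(u)}\le\sum_{i=1}^N\frac{\{\mathrm E(UJ_i)\}^2}{\Pr(J_i=1\mid U=u)}. \tag{11}
$$

*In model (5) with $\rho^2<1/2$, every $T$ satisfies $v_T\ge v$, where*

$$
\frac1{v(u)}=\frac{\rho^2\sigma^4}{\kappa^{3/2}}\cdot\frac{e^x}{1-(1+\rho^2)x+x^2},\qquad x=\frac{\rho^2u^2}{\kappa}. \tag{12}
$$

*Moreover $v_T\downarrow v$ along any nested sequence of slicings that generates the Borel sets.*

*Proof of Lemma 2:* The formula for $\Lambda_*$ follows from (4) by monotone convergence. Next, $v_T(u)$ is the minimum of $m^{\mathsf T}K(u)m$ subject to $\gamma m=1$. Substituting $F=m^{\mathsf T}(T-\mathrm ET)-u$ gives (10). The Cauchy–Schwarz inequality applied to $\mathrm E(UF)=1$ gives (11).

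In model (5), $\mathrm E(U\mid Y)=\rho Y$. Let $\ell(y)=f(y)/f(y\mid u)$. The constraints in (10) prescribe the inner products of $F$ with $\ell$ and $\rho y\ell$ in $L^2\{f(\cdot\mid u)\}$. Let $M$ be the Gram matrix of these two functions. The minimum over all of $L^2$ is then $v(u)=(-u,1)M^{-1}(-u,1)^{\mathsf T}$.

Completing the square shows that $f(y)^2/f(y\mid u)$ equals $\sigma^2\kappa^{-1/2}e^x$ times the normal density with mean $-\rho u/\kappa$ and variance $\sigma^2/\kappa$. Therefore

$$
v(u)=\frac{\sqrt\kappa}{\sigma^2}e^{-x}\left\{u^2+\frac{\kappa(1-x)^2}{\rho^2\sigma^2}\right\},
$$

which is (12).

For a slicing, $\ell$ and $\rho y\ell$ are replaced by their conditional expectations given the slice, under $f(\cdot\mid u)$. Along a generating nested sequence these converge in $L^2$, by martingale convergence. Their Gram matrices therefore converge to $M$. ∎

**Lemma 3** *Let $F_0,F_1\in\mathrm{span}(1,T)$ satisfy $\mathrm EF_0=\mathrm E(UF_1)=1$ and $\mathrm EF_1=\mathrm E(UF_0)=0$. Let $u_0\ge1$ and $\nu>0$, and suppose that*

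$$
\mathrm E\{(F_1-u'F_0)^2\mid U=u\}\le\nu\qquad\text{for all }u,u'\in[u_0,u_0+1].
$$

*Over extensions with two irrelevant predictors, $\inf\mathcal I^{-1}\le\nu\exp(u_0^2/2+Cu_0)$. If $\nu\le1$, then over extensions with one, $\inf\mathcal I^{-1}\le\sqrt\nu\exp(u_0^2/2+Cu_0)$. The constant $C$ is absolute.*

*Proof of Lemma 3:* For $0<t\le1$, let $\pi_t=\Pr(u_0\le U\le u_0+t)$, so that $\pi_t\ge t\exp(-u_0^2/2-Cu_0)$. Let $w$ be the indicator of $[u_0,u_0+t]$ divided by $\pi_t$. The variables $F_1-U$ and $F_0-1$ have the form $m^{\mathsf T}\delta$, with $\gamma m=1$ and $\gamma m=0$ respectively.

The variables $Zw(U)$ and $ZUw(U)$ have conditional mean zero given $U$. Adding independent normal noise of variance $\tau^2$ to either or both of them produces an extension. The noise leaves the constraint in (8) unchanged and adds $O(\tau^2)$ to the objective, so we may ignore it in the infimum.

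With both predictors, take $t=1$ and

$$
\xi^{\mathsf T}\delta=Zw(U)(F_1-U)-ZUw(U)(F_0-1)=Zw(U)(F_1-UF_0).
$$

This choice is feasible in (8) because $\mathrm Ew(U)=1$. Its second moment is at most $\nu/\pi_1$.

With $Zw(U)$ alone, take

$$
\xi^{\mathsf T}\delta=Zw(U)\{(F_1-U)-u_0(F_0-1)\}=Zw(U)\{F_1-u_0F_0-(U-u_0)\}.
$$

This is also feasible, with second moment at most $2(\nu+t^2)/\pi_t$. Choose $t=\sqrt\nu$. ∎

**Lemma 4** *In model (5), suppose that $1/v_T(u)\le C_0\exp(\beta u^2/2)$ for all $u$, where $0<\beta<2$. Then, over extensions with at most one irrelevant predictor, $\mathcal I$ is bounded by a constant depending only on $C_0$, $\beta$ and $\rho$.*

*Proof of Lemma 4:* Let $\xi=m_0Z+m_1W$ be feasible in (8). Put

$$
w(u)=\mathrm E(ZW\mid U=u),\qquad m(u)=m_0+w(u)m_1,\qquad c(u)=\gamma m(u),
$$

$$
\Psi(u,y)=m(u)^{\mathsf T}\{T(y)-\mathrm ET\}-c(u)u.
$$

The constraint reads $\mathrm Ec(U)=1$. Given $U$, the variable $W-w(U)Z$ is orthogonal to $Z$. Hence $\mathrm E(\xi^{\mathsf T}\delta)^2\ge\|\Psi\|^2$, where $\|\Psi\|^2=\mathrm E\Psi(U,Y)^2$. It suffices to bound $\|\Psi\|$ from below.

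Let $\Omega(u)=\mathrm E(\Psi^2\mid U=u)=m(u)^{\mathsf T}K(u)m(u)$. By the Cauchy–Schwarz inequality,

$$
c(u)^2\le\Omega(u)/v_T(u)\le C_0e^{\beta u^2/2}\Omega(u). \tag{13}
$$

If $\gamma m_1=0$, then $c\equiv1$ and (13) gives the result. Otherwise $w$ is an affine function of $c$, so there are functions $a,b$ with

$$
\Psi(u,y)=a(y)-c(u)\{u-b(y)\}.
$$

This identity forces $c$ to be close, on each short interval, to a function with a single pole.

For an integer $j$, let $I_j=[j-1,j+1]$ and $H_j=\|\Psi\|\exp\{j^2/4+C(1+|j|)\}$. The normal density of $U$ gives $\int_{I_j}\Omega\le H_j^2$. Also $f(y\mid u)$ is bounded below when $u\in I_j$ and $|y-\rho j|\le1$. By Fubini's theorem, after enlarging $C$, there is a point $y_j$ such that $\psi_j=\Psi(\cdot,y_j)$ satisfies $\int_{I_j}\psi_j^2\le H_j^2$.

Put $b_j=b(y_j)$ and $z_j=|a(y_j)|/(1+|b_j-j|)$. For $u\in I_j$ we have $|u-b_j|\le1+|b_j-j|\le2+|u-b_j|$. It follows that

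$$
z_j\le|c(u)|+|\psi_j(u)|,\qquad |c(u)|\le z_j+\frac{2z_j+|\psi_j(u)|}{|u-b_j|}. \tag{14}
$$

Integrating the first inequality over $I_0$ and using (13) gives $z_0\le C\|\Psi\|$. For $j\ge0$, the set $\{u\in[j,j+1]:|u-b_j|\ge1/4\}$ has length at least $1/2$ and lies in $I_j\cap I_{j+1}$. Averaging (14) over this set gives

$$
z_{j+1}\le9z_j+C(H_j+H_{j+1}).
$$

The same argument runs to the left of zero. After enlarging $C$ once more, we have $z_j\le H_j$ for all $j$.

Now split $I_j$ according to whether $|u-b_j|\le t_j$, where $t_j=\exp(-\beta j^2/4)$. Apply (13) on the inner part and (14) on the outer part. The Cauchy–Schwarz inequality gives

$$
\int_{I_j}|c|\le H_j\left\{t_j^{1/2}e^{\beta j^2/4+C(1+|j|)}+Ct_j^{-1/2}\right\}\le H_je^{\beta j^2/8+C(1+|j|)}.
$$

Consequently

$$
1\le\mathrm E|c(U)|\le\|\Psi\|\sum_{j\in\mathbb Z}\exp\{-(2-\beta)j^2/8+C(1+|j|)\},
$$

and the series converges because $\beta<2$. ∎

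### Proof of Theorem 1

We have $\Sigma^{-1}X=\eta U+\zeta Z+\omega W$. The usual least squares expansion shows that $\sqrt n\,e$ converges in law to $\mathbb G=\eta\mathbb G_U+\zeta\mathbb G_Z+\omega\mathbb G_W$. Its three blocks are centered normal with the joint covariance of $U\delta^{\mathsf T}$, $Z\delta^{\mathsf T}$ and $W\delta^{\mathsf T}$.

By (C2), $\mathrm E(\delta\delta^{\mathsf T}\mid X)=K(U)$ and $\mathrm E\{(Z,W)\mid U\}=0$. So $\mathbb G_U$ is independent of $(\mathbb G_Z,\mathbb G_W)$. In the $\Gamma^{-1}$ metric, every $\eta\Delta$ is therefore orthogonal to every $\zeta M_1+\omega M_2$. The identity $x^{\mathsf T}S^{-1}x=\sup_m(2m^{\mathsf T}x-m^{\mathsf T}Sm)$ shows that $\|\zeta B\gamma\|^2_{\Gamma^{-1}}$ equals (3).

Let $P^*$ be the $\Gamma^{-1}$-orthogonal projection onto $\mathcal T_{\mathcal A}$. It follows that the $B$-coordinate of $P^*\mathbb G$ has variance $\mathcal I^{-1}$. By the delta method, the limit law in (2) is that of the $B$-coordinate of $L\mathbb G$ for the shrinkage estimator, and of $P_{\mathcal A}\mathbb G$ for the refit.

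*(a)* The claim about the refit is now immediate. The map $L$ fixes $\mathcal T_{\mathcal A}$, so

$$
L\mathbb G=P^*\mathbb G+L(\mathbb G-P^*\mathbb G).
$$

The two terms are independent, which gives $\Lambda\ge\mathcal I^{-1}$.

Let $d=1$ and $V=\Gamma^{-1}$. Every entry of $\eta$ in $\mathcal A$ is nonzero, so $\mathcal D=\{a\eta\gamma+\zeta B\gamma:a\in\mathbb R\}$. By (9), the residual $e-Le$ is orthogonal to $\mathcal D$ and has the form

$$
(e-Pe)+(a\eta+\zeta B+\omega B')\gamma.
$$

Orthogonality to $\eta\gamma$ forces $a=0$. The residual is then orthogonal to every $\eta\Delta$, and hence to $\mathcal T_{\mathcal A}$. Since $Le\in\mathcal T_{\mathcal A}$, we conclude that $L=P^*$.

*(b)* The same calculation with $X=X_{\mathcal A}$ gives the oracle variance. The inequality follows from (3). If $\mathrm E(X_{\mathcal A^c}\mid X_{\mathcal A})$ is linear, then $\mathrm E(W\mid X_{\mathcal A})=0$. The part of $\xi$ that is linear in $W$ then contributes only a nonpositive term to (3).

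*(c)* All three blocks of $\mathbb G$ are now independent, and $\mathcal I=\mathcal I_0$. Thus $P\mathbb G=P^*\mathbb G+\omega S\gamma$, where the row vector $S\in\mathbb R^d$ is independent of $P^*\mathbb G$ and has a nonsingular normal law. Neither this law nor the metric on $\mathcal T_{\mathcal A}$ depends on $t$. Since $R\omega=-t\zeta_1$, equation (9) gives

$$
L\mathbb G=P^*\mathbb G-t(I-Q)M,\qquad M=\zeta_1S\gamma.
$$

Choose $j$ for which the $j$th entry of $\zeta_1$ is nonzero. If $M\in\mathcal D$, then $S$ is proportional to row $j$ of $\eta$. This has probability zero when $d\ge2$. So $(I-Q)M$ almost surely has positive inner product with $M$. As $M$ is orthogonal to every $\eta\Delta$, the $B$-coordinate of $(I-Q)M$ is nonzero. Its variance is $\Xi$. ∎

### Proof of Theorem 2

*(a)* Let $\mathcal I^{(\mu)}$ be defined by (3) with $K+\mu I_h$ in place of $K$. Maximizing the integrand pointwise in $\xi$ gives $\mathcal I^{(\mu)}\le\mathcal I_\mu$. The maximization in (3) is finite dimensional and strictly concave, so $\mathcal I^{(\mu)}\to\mathcal I$ as $\mu\downarrow0$. Taking inverses gives $\mathcal I^{-1}\ge\Lambda_*$.

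*(b)* For $0<\mu<1$, let $w(u)=\{K(u)+\mu I_h\}^{-1}\gamma^{\mathsf T}$, a bounded $h\times d$ matrix. Append the $khd$ predictors

$$
Z_aw_{ij}(U)+\tau\varepsilon_{aij},
$$

where the $\varepsilon_{aij}$ are independent standard normal variables. These predictors have finite fourth moments and conditional mean zero given $U$. They therefore define an extension and are linear functions of $(Z,W)$.

In (3), choose $\xi_i=\sum_{a,j}B_{aj}\{Z_aw_{ij}(U)+\tau\varepsilon_{aij}\}$. Since $w^{\mathsf T}Kw\le\gamma w$, we obtain

$$
\mathcal I\ge\mathcal I_\mu-\tau^2\mathrm E\{\mathrm{tr}K(U)\}I_{kd}.
$$

For small $\tau$ this is at least $(1-\mu)\mathcal I_\mu$. Hence $\Lambda_*\le\mathcal I^{-1}\le(1-\mu)^{-1}\mathcal I_\mu^{-1}$. Let $\mu\downarrow0$. ∎

### Proof of Theorem 3

By Theorem 1(a), the best gain for a given extension is $\sigma^2\mathcal I/\rho^2$. By Theorem 2 and Lemma 2, $G_\infty(T)=(\sigma^2/\rho^2)\mathrm E\{1/v_T(U)\}$.

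*The value and the bound in (a).* The identity in (7) follows from (12) by monotone convergence. Put $g(x)=e^x/(1-5x/4+x^2)$. Then

$$
c_*:=\mathrm Eg(U^2/2)=\frac1{\sqrt\pi}\int_{-\infty}^\infty\frac{dz}{1-5z^2/4+z^4}=2\sqrt{\pi/3}.
$$

At $\rho^2=1/4$ we have $\sigma^6\kappa^{-3/2}=27\sqrt2/32$, and its product with $c_*$ is $\frac9{16}\sqrt{6\pi}$.

The factor $\sigma^6\kappa^{-3/2}$ increases with $\rho^2$, and the integrand in (7) is at most $g(x)$. It thus suffices to show that $\mathrm Eg(tU^2)\le c_*$ for $0<t\le1/2$.

The derivative $g'$ has the sign of $(x-1)(x-9/4)$, and $g(0)<c_*<g(9/4)$. So $g-c_*$ changes sign once, from negative to positive, at some $x_0$. The density ratio $\ell_t$ of $tU^2$ to $U^2/2$ is nonincreasing. Hence $(g-c_*)\ell_t\le(g-c_*)\ell_t(x_0)$. Integrating against the law of $U^2/2$ proves the claim.

*Finite gains in (b) and (c).* If $\rho^2<1/3$, then (12) shows that Lemma 4 applies uniformly in $T$, with $\beta=2\rho^2/\kappa<2$. For a fixed slicing, (11) gives

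$$
1/v_T(u)\le\exp\{\rho^2u^2/(2\sigma^2)+C(1+|u|)\}.
$$

This has finite expectation if $\rho^2<1/2$. It satisfies the hypothesis of Lemma 4 if $\rho^2<2/3$.

*Infinite gains.* Let the two lowest slices be $(-\infty,y_1]$ and $(y_1,y_2]$. Put $f_i=\mathrm EJ_i$ and $\bar u_i=\mathrm E(UJ_i)/f_i$. The functions

$$
F_0=\frac{\bar u_2J_1/f_1-\bar u_1J_2/f_2}{\bar u_2-\bar u_1},\qquad F_1=\frac{J_2/f_2-J_1/f_1}{\bar u_2-\bar u_1} \tag{15}
$$

satisfy the moment conditions of Lemma 3 and vanish above $y_2$.

For a fixed slicing we may take $\nu=\exp\{-\rho^2u_0^2/(2\sigma^2)+O(u_0)\}$. Let $u_0\to\infty$. The first bound of Lemma 3 tends to zero when $\rho^2>\sigma^2$, and the second when $\rho^2>2\sigma^2$. This proves the rest of (c).

Next let $y_2=-s$ with $s\to\infty$. Suppose that $-s-1\le y_1<-s$ and that both $f_i$ are at least $\exp\{-s^2/2-O(s)\}$. These requirements hold for $y_1=-s-1$. Then $|\bar u_i|=O(s)$ and

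$$
\bar u_2-\bar u_1\ge\rho\Pr(Y\le y_1-1\mid Y\le y_1)\ge e^{-O(s)}.
$$

So $|F_0|+|F_1|\le\exp\{s^2/2+O(s)\}$, and the normal tail bound allows

$$
\nu=\exp\left\{s^2-\frac{(s+\rho u_0)^2}{2\sigma^2}+O(s+u_0)\right\}. \tag{16}
$$

For CIRE, replace $J_i$ by $|Y|J_i=-YJ_i$ in (15) and in the definitions of $f_i$ and $\bar u_i$. Each $\bar u_i$ becomes $\rho$ times the $|Y|$-weighted mean of $Y$ on its slice. The bounds on $f_i$, $\bar u_i$ and $\bar u_2-\bar u_1$ persist. The extra factor $Y^2$ in the conditional second moment is absorbed by the remainder in (16).

If $\rho^2<1/2$, take $s=\rho u_0/\kappa$, which gives $\nu=\exp\{-\rho^2u_0^2/\kappa+O(u_0)\}$. The first bound of Lemma 3 tends to zero when $\rho^2/\kappa>1/2$, that is, when $\rho^2>1/4$. The second tends to zero when $\rho^2/\kappa>1$, that is, when $\rho^2>1/3$.

If $\rho^2\ge1/2$, take $s=u_0/\rho$. Then $\nu\le\exp\{-2u_0^2+O(u_0)\}$, and both bounds tend to zero. This completes (a) and (b).

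*Part (d).* For equiprobable slices, $s^2=\{2+o(1)\}\log N$, and the requirements for (16) hold for large $N$. Taking $u_0=\rho s/\kappa$ in Lemma 3 gives

$$
G_2(T_N)\ge\exp\left\{s^2\left(\frac1{2\kappa}-1\right)-O(s)\right\}=N^{(4\rho^2-1)/\kappa+o(1)}.
$$

For the upper bound, let $\pm s'$ be the outermost cut points. A normal integral gives $\mathrm E\{1/f(y\mid U)\}=C\exp\{y^2/(2\kappa)\}$. By the Cauchy–Schwarz inequality, the interior slices contribute at most

$$
\int_{-s'}^{s'}\frac{\rho^2y^2f(y)^2}{f(y\mid u)}\,dy
$$

to (11). For the top slice, $\{\mathrm E(UJ_N)\}^2\le e^{-s'^2}$, and Jensen's inequality gives

$$
1/\Pr(Y>s'\mid U=u)\le\int_{s'}^{s'+1}f(y\mid u)^{-1}dy.
$$

The bottom slice is symmetric. Taking expectations and using $\kappa<1/2$, we get

$$
G_\infty(T_N)\le\exp\left\{s'^2\left(\frac1{2\kappa}-1\right)+O(s')\right\}.
$$

Since $s'^2=\{2+o(1)\}\log N$, the two bounds match. ∎

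### Proof of Proposition 1

Let $b<2$ and put $g_1(y)=\mathrm E\{Uf(y\mid U)\}$. The constraint $\mathrm E(UF)=1$ in (10) gives

$$
1/v_T(u)\le\int\frac{g_1(y)^2}{f(y\mid u)}\,dy.
$$

We have $\big||y-\rho u|^b-|y|^b\big|\le|y|^b/4+C|u|^b$, and $\mathrm E\exp(C|U|^b)<\infty$. Hence $|g_1(y)|\le Ce^{-3|y|^b/4}$ and $\mathrm E\{1/f(y\mid U)\}\le Ce^{5|y|^b/4}$. So $\mathrm E\{1/v_T(U)\}$ is bounded uniformly in $T$, and Theorem 2(a) applies.

Let $b>2$. The error density is strictly log-concave, so $\mathrm E(U\mid Y=y)$ is strictly increasing and $\bar u_1<\bar u_2$. For large $u_0$, the functions (15) satisfy Lemma 3 with $\nu=\exp(-cu_0^b)$ for some $c>0$. The one-predictor bound of that lemma tends to zero as $u_0\to\infty$. ∎
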